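# Mean-Field Stochastic Linear-Quadratic Optimal Control Problems: Singular Times and Sharp Conditions for Weak Closed-Loop Solvability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon mean-field stochastic linear-quadratic problems with deterministic coefficients and possibly indefinite weights. Open-loop solvability has been asserted to be equivalent to weak closed-loop solvability, which requires locally square-integrable gains. This fails even for smooth scalar problems, and we determine when it holds. One measurable feedback represents the least-norm optimal control at every initial pair that has an optimal control, although its closed-loop equation may have other solutions. For convex problems, we give a necessary and sufficient condition for a weak closed-loop optimal strategy to exist from a given positive time. If all initial pairs are solvable, the closed-loop equation has a unique solution, and the only obstruction is a countable set of singular times. We find all sets that occur. Finally, the equivalence holds for all problems with coefficients in a given log-convex Denjoy–Carleman class if and only if that class is quasianalytic.

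**Keywords.** mean-field stochastic differential equation, linear-quadratic optimal control, weak closed-loop solvability, singular time, Riccati equation, quasianalytic class.

**AMS subject classifications.** 93E20, 49N10, 49N35, 26E10.

## 1 Introduction

Let $W$ be a one-dimensional standard Brownian motion on a complete probability space, with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$, and fix $T>0$. An *initial pair* $(t,\xi)$ consists of $t\in[0,T)$ and $\xi\in L^2_{\mathcal F_t}(\Omega;\mathbb R^n)$. *Controls* belong to the Hilbert space $\mathcal U[t,T]$ of progressively measurable $\mathbb R^m$-valued processes with $\|u\|^2=\mathbb E\int_t^T|u|^2ds<\infty$. The *state equation* is

$$
\begin{aligned}
dX&=\{AX+\bar A\,\mathbb EX+Bu+\bar B\,\mathbb Eu+b\}\,ds\\
&\quad+\{CX+\bar C\,\mathbb EX+Du+\bar D\,\mathbb Eu+\sigma\}\,dW,\qquad X(t)=\xi,
\end{aligned}\tag{1.1}
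$$

and the *cost functional* is

$$
\begin{aligned}
J(t,\xi;u)=\mathbb E\Big\{&\langle GX(T)+2g,X(T)\rangle+\langle\bar G\,\mathbb EX(T)+2\bar g,\mathbb EX(T)\rangle\\
&+\int_t^T\big[\ell(s,X,u)+\bar\ell(s,\mathbb EX,\mathbb Eu)\big]ds\Big\}.
\end{aligned}\tag{1.2}
$$

Here

$$\ell(s,x,u)=\langle Qx,x\rangle+2\langle Sx,u\rangle+\langle Ru,u\rangle+2\langle q,x\rangle+2\langle\rho,u\rangle,$$

and $\bar\ell$ is formed in the same way from $\bar Q,\bar S,\bar R,\bar q,\bar\rho$. Only $b,\sigma,g,q,\rho$ may be random. By the *coefficients* we mean the matrix functions $A,B,C,D,Q,S,R$ and their barred versions.

**Problem (MF-SLQ).** Given $(t,\xi)$, find a control attaining $V(t,\xi)=\inf_{u\in\mathcal U[t,T]}J(t,\xi;u)$.

Deleting $b,\sigma,g,\bar g,q,\bar q,\rho,\bar\rho$ gives the homogeneous Problem (MF-SLQ)$^0$, with cost $J^0$ and value $V^0$.

The study of Problem (MF-SLQ) began with Yong [12]. Building on Sun, Li and Yong [7], the papers [6, 2] separated open-loop solvability from closed-loop solvability. The latter asks for a square-integrable optimal feedback and is strictly stronger. Wang, Sun and Yong [10] introduced weak closed-loop strategies to bridge this gap, and the idea has been carried over to regime switching [11] and partial information [3].

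In the mean-field paper of Sun and Wang [8], a weak closed-loop strategy is a feedback $u=\Theta X+\bar\Theta\,\mathbb EX+v$ that produces admissible controls and whose components are square-integrable on compact subintervals of $(t,T)$. The main result [8, Theorem 4.7] asserts that all initial pairs have optimal controls if and only if an optimal strategy of this kind exists on every $(t,T)$. This is not true in general.

**Example 1.1.** Let $B\not\equiv0$ be a continuous scalar function with compact support in $(0,T)$, and consider

$$dX=Bu\,ds,\qquad J(t,\xi;u)=\mathbb E|X(T)|^2.$$

Put $\kappa(t)=\int_t^TB^2ds$. If $\kappa(t)>0$, the control $-B\xi/\kappa(t)$ has cost zero. If $\kappa(t)=0$, every control is optimal. So every initial pair has an optimal control.

Suppose that $(\Theta,\bar\Theta,v)$ is a weak closed-loop optimal strategy on $(0,T)$. Let $y$ be the difference of the means of its states starting from $\xi=1$ and $\xi=0$. Then $\dot y=B(\Theta+\bar\Theta)y$ and $y(0)=1$. The coefficient of this equation is integrable, so $y(T)\ne0$. But optimality forces $y(T)=0$.

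The gap is in the covering argument of [8, Propositions 4.3 and 4.4]. The intervals $[t,t+\Delta_t]$ used there are not neighborhoods of $t$, so finitely many of them need not cover a compact interval.

The closest result known to us is in the current arXiv text of [10] (Definition 2.5 and Theorem 4.4), where local integrability is not required. For problems without mean-field terms that are solvable at every initial pair, it gives a measurable optimal feedback with a uniquely solvable closed-loop equation. In another direction, Zhang, Yang and Meng [14] describe the value of degenerate problems by a Riccati equation with an additional measure, whose atoms are the jumps of the value. The singularities studied here need not be such jumps: the value vanishes identically in Example 6.1.

This leaves two questions. *Does a feedback representation need solvability at all initial pairs? Exactly when can an optimal feedback be chosen locally square-integrable?* Under the integrability assumptions of [8], we prove the following.

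1. One measurable feedback represents the least-norm optimal control at every solvable initial pair, with no solvability assumed elsewhere (Theorem 3.1). Uniqueness for the closed-loop equation cannot be required in this generality (Example 6.2).
2. For a convex problem and $t>0$, a weak closed-loop optimal strategy exists on $(t,T)$ if and only if $(t,0)$ is solvable and the perturbed Riccati solutions converge at rate $O(\varepsilon)$, locally uniformly on $[t,T)$ (Theorem 4.4).
3. If all initial pairs are solvable, the closed-loop equation has a unique solution. The feedback is locally square-integrable away from a countable set of singular times, and weak closed-loop solvability means that this set is empty (Theorem 4.5). The possible sets are exactly the relatively closed subsets of $(0,T)$ whose points are isolated from the right (Example 6.1).
4. The equivalence asserted in [8] holds throughout a log-convex Denjoy–Carleman class of coefficients if and only if the class is quasianalytic (Theorem 5.1). In particular, it holds for analytic and for constant coefficients.

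Section 2 fixes the definitions and recalls the perturbation method. Section 3 constructs the feedback, and Section 4 studies its integrability. Section 5 treats quasianalytic coefficients. Section 6 contains two examples showing that the results are sharp.

## 2 Preliminaries

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $|\cdot|$ for the Frobenius norm, $M^\dagger$ for the Moore–Penrose inverse, and $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$. We put

$$\eta^\circ=\eta-\mathbb E\eta,\qquad \tilde A=A+\bar A,\quad \tilde B=B+\bar B,\quad\text{and so on.}$$

The following assumptions, which are those of [8], hold throughout.

**(H1)** On $(0,T)$, $A,\bar A\in L^1$; $B,\bar B,C,\bar C\in L^2$; and $D,\bar D\in L^\infty$. The processes $b,\sigma$ are progressively measurable, with $\mathbb E(\int_0^T|b|ds)^2+\mathbb E\int_0^T|\sigma|^2ds<\infty$.

**(H2)** The matrices $G,\bar G,Q,\bar Q,R,\bar R$ are symmetric. On $(0,T)$, $Q,\bar Q,\bar q\in L^1$; $S,\bar S,\bar\rho\in L^2$; and $R,\bar R\in L^\infty$. The processes $q,\rho$ satisfy the same conditions as $b,\sigma$, respectively. Finally, $g\in L^2_{\mathcal F_T}(\Omega;\mathbb R^n)$ and $\bar g\in\mathbb R^n$.

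**Lemma 2.1** ([13, Proposition 2.1]). *Equation (1.1) has a unique solution, and*

$$\mathbb E\sup_{t\le s\le T}|X(s)|^2\le K\,\mathbb E\Big[|\xi|^2+\Big(\int_t^T|b|ds\Big)^2+\int_t^T(|\sigma|^2+|u|^2)ds\Big],$$

*with $K$ independent of $(t,\xi,u)$.*

**Definition 2.2.** The problem is *open-loop solvable at $(t,\xi)$* if $V(t,\xi)$ is attained. It is *open-loop solvable at $t$* if this holds for all $\xi$, and *open-loop solvable* if it holds for all initial pairs. We often omit "open-loop". The problem is *convex at $t$* if $J^0(t,0;u)\ge0$ for all $u\in\mathcal U[t,T]$. An optimal control of least norm is called *minimal*, and so is the corresponding pair $(X,u)$.

**Definition 2.3.** A *feedback* is a triple $(\Theta,\bar\Theta,v)$, where the *gains* $\Theta,\bar\Theta$ are deterministic Borel $\mathbb R^{m\times n}$-valued functions and $v$ is progressively measurable. Put $\tilde\Theta=\Theta+\bar\Theta$. An *outcome* at $(t,\xi)$ is a control $u\in\mathcal U[t,T]$ which, together with its state $X$, satisfies

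$$u=\Theta X+\bar\Theta\,\mathbb EX+v=\Theta X^\circ+\tilde\Theta\,\mathbb EX+v\qquad ds\otimes d\mathbb P\text{-a.e.}$$

(i) The feedback is *optimal on $[t,T]$* if for every $\xi$ at least one outcome is an optimal control. It is *well-posed on $[t,T]$* if for every $\xi$ there is exactly one outcome.

(ii) A *weak closed-loop optimal strategy on $(t,T)$* is a well-posed optimal feedback whose three components are square-integrable on compact subintervals of $(t,T)$. For $v$ this refers to $ds\otimes d\mathbb P$.

(iii) The problem is *weakly closed-loop solvable* if such a strategy exists for every $t\in[0,T)$.

Parts (ii) and (iii) are the notions of [8, Definition 2.4 and (2.7)], where uniqueness of the outcome is implicit. Our necessary conditions never use that uniqueness, so the results hold under either reading.

On an interval where the gains are square-integrable, the homogeneous closed-loop equation satisfies (H1). Two outcomes whose states agree at the left endpoint therefore agree on the whole interval.

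**Lemma 2.4.**

*(i) If the problem is solvable at $(t,\xi)$, then it is convex at $t$ and has a unique minimal control for $(t,\xi)$.*

*(ii) The difference of two optimal (respectively, minimal) pairs on $[t,T]$ is an optimal (respectively, minimal) pair of Problem (MF-SLQ)$^0$. Problem (MF-SLQ) is solvable at $t$ if and only if it is solvable at one pair $(t,\xi)$ and Problem (MF-SLQ)$^0$ is solvable at $t$.*

*(iii) If $(X,u)$ is optimal (respectively, minimal) on $[t,T]$ and $t\le r<T$, then its restriction to $[r,T]$ is optimal (respectively, minimal) for $(r,X(r))$.*

*Proof.* By Lemma 2.1,

$$J(t,\xi;u)=\langle\mathcal Mu,u\rangle+2\langle\mathcal N\xi+f,u\rangle+J(t,\xi;0),$$

with bounded linear operators $\mathcal M=\mathcal M^*$ and $\mathcal N$, and with $f\in\mathcal U[t,T]$. The functional $J^0$ has the same operators and $f=0$. A control is optimal exactly when $\mathcal M\ge0$ and $\mathcal Mu+\mathcal N\xi+f=0$. It is minimal exactly when, in addition, $u\perp\ker\mathcal M$. This gives (i) and (ii).

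A change of $u$ on $[r,T]$ changes $J(t,\xi;u)$ and $J(r,X(r);u|_{[r,T]})$ by the same amount. The same is true of the two squared norms. This gives (iii). ∎

For $\varepsilon>0$ put $J_\varepsilon=J+\varepsilon\|u\|^2$. Denote its value by $V_\varepsilon$, and by $V^0_\varepsilon$ in the homogeneous case. Part (i) of the next theorem is due to Sun [6]; see also [8, Theorem 2.5]. Part (ii) is [8, Theorem 3.1], which is not affected by the gap described above.

**Theorem 2.5.** *Let the problem be convex at $t_0$, and let $(t,\xi)$ be an initial pair with $t\ge t_0$.*

*(i) On $[t_0,T]$, the system*

$$
\begin{aligned}
&\dot P_\varepsilon+P_\varepsilon A+A^\top P_\varepsilon+C^\top P_\varepsilon C+Q=\Theta_\varepsilon^\top\Sigma_\varepsilon\Theta_\varepsilon,&&P_\varepsilon(T)=G,\\
&\dot\Pi_\varepsilon+\Pi_\varepsilon\tilde A+\tilde A^\top\Pi_\varepsilon+\tilde C^\top P_\varepsilon\tilde C+\tilde Q=\tilde\Theta_\varepsilon^\top\tilde\Sigma_\varepsilon\tilde\Theta_\varepsilon,&&\Pi_\varepsilon(T)=\tilde G,
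\end{aligned}\tag{2.1}
$$

*where*

$$
\begin{aligned}
\Sigma_\varepsilon&=R+\varepsilon I+D^\top P_\varepsilon D,&\Theta_\varepsilon&=-\Sigma_\varepsilon^{-1}(B^\top P_\varepsilon+D^\top P_\varepsilon C+S),\\
\tilde\Sigma_\varepsilon&=\tilde R+\varepsilon I+\tilde D^\top P_\varepsilon\tilde D,&\tilde\Theta_\varepsilon&=-\tilde\Sigma_\varepsilon^{-1}(\tilde B^\top\Pi_\varepsilon+\tilde D^\top P_\varepsilon\tilde C+\tilde S),
\end{aligned}
$$

*has a unique solution with $\Sigma_\varepsilon,\tilde\Sigma_\varepsilon$ uniformly positive definite. Put $\bar\Theta_\varepsilon=\tilde\Theta_\varepsilon-\Theta_\varepsilon$. There is $v_\varepsilon\in\mathcal U[t_0,T]$, independent of $(t,\xi)$ and zero in the homogeneous case, such that the unique minimizer $u_\varepsilon$ of $J_\varepsilon(t,\xi;\cdot)$ is the outcome of $(\Theta_\varepsilon,\bar\Theta_\varepsilon,v_\varepsilon)$. Moreover,*

$$V^0_\varepsilon(t,\xi)=\mathbb E\langle P_\varepsilon(t)\xi^\circ,\xi^\circ\rangle+\langle\Pi_\varepsilon(t)\mathbb E\xi,\mathbb E\xi\rangle.\tag{2.2}$$

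*(ii) The problem is solvable at $(t,\xi)$ if and only if $\sup_\varepsilon\|u_\varepsilon\|<\infty$. In that case $u_\varepsilon$ converges strongly to an optimal control as $\varepsilon\to0$.*

These results are stated in [8] for $t_0=0$. The general case follows by setting all time-dependent data equal to zero on $[0,t_0)$.

If $u$ is any optimal control, then $J(t,\xi;u_\varepsilon)\ge V(t,\xi)$ and $V_\varepsilon(t,\xi)\le J_\varepsilon(t,\xi;u)$. Hence, as in [8],

$$\varepsilon\|u_\varepsilon\|^2\le V_\varepsilon(t,\xi)-V(t,\xi)\le\varepsilon\|u\|^2.\tag{2.3}$$

In particular, the limit in (ii) is the minimal control.

## 3 One Feedback for All Solvable Initial Pairs

No convexity or solvability is assumed in this section.

**Theorem 3.1.** *Let (H1) and (H2) hold. There is a feedback $(\Theta^*,\bar\Theta^*,v^*)$ on $[0,T]$ such that, whenever Problem (MF-SLQ) is open-loop solvable at $(t,\xi)$, the minimal pair satisfies*

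$$u^*=\Theta^*X^*+\bar\Theta^*\,\mathbb EX^*+v^*\qquad\text{a.e. on }[t,T]\times\Omega.\tag{3.1}$$

*In particular, for each $t\in[0,T)$, the problem is open-loop solvable at $t$ if and only if it has an optimal feedback on $[t,T]$.*

We recover the gains from the optimal trajectories by least squares, without using convergence of $\Theta_\varepsilon$. The following lemma shows that the fit is exact.

**Lemma 3.2.** *Let $(X_i,u_i)$, $i\ge1$, be minimal pairs of Problem (MF-SLQ)$^0$ on intervals $[r_i,T]$, extended by zero to $[0,r_i)$. For a.e. $s\in(0,T)$ there are $L,\tilde L\in\mathbb R^{m\times n}$ such that*

$$u_i(s)=LX_i^\circ(s)+\tilde L\,\mathbb EX_i(s)\quad\text{a.s., for every }i.\tag{3.2}$$

*Proof.* Let $s$ be a Lebesgue point of all the maps $u_i:[0,T]\to L^2(\Omega;\mathbb R^m)$. For indices with $r_i>s$, both sides of (3.2) vanish, so we discard them. If any index remains, then by Lemma 2.4 the problem is convex at $s$, and $u_i|_{[s,T]}$ is minimal for the initial state $\xi_i=X_i(s)$.

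Let $u_{i,\varepsilon}$ be the perturbed optimal control for $(s,\xi_i)$. Let $\Phi_\varepsilon,\tilde\Phi_\varepsilon$ be the fundamental matrices of $A+B\Theta_\varepsilon$ and $\tilde A+\tilde B\tilde\Theta_\varepsilon$, equal to $I$ at time $s$. The centered perturbed state has drift $(A+B\Theta_\varepsilon)X^\circ$, and the mean has derivative $(\tilde A+\tilde B\tilde\Theta_\varepsilon)\mathbb EX$. Therefore

$$\mathbb E[u_{i,\varepsilon}(r)\mid\mathcal F_s]=\Theta_\varepsilon(r)\Phi_\varepsilon(r)\xi_i^\circ+\tilde\Theta_\varepsilon(r)\tilde\Phi_\varepsilon(r)\mathbb E\xi_i.$$

Fix $k$. It follows that the tuple

$$\Big(\mathbb E\Big[\frac1h\int_s^{s+h}u_{i,\varepsilon}(r)dr\,\Big|\,\mathcal F_s\Big]\Big)_{i\le k}$$

belongs to the space

$$\big\{(L\xi_i^\circ+\tilde L\,\mathbb E\xi_i)_{i\le k}:L,\tilde L\in\mathbb R^{m\times n}\big\}.$$

This space is finite-dimensional, hence closed in $L^2$. Letting first $\varepsilon\to0$ and then $h\to0$, we find that it contains $(u_i(s))_{i\le k}$.

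Thus the pairs $(L,\tilde L)$ satisfying (3.2) for $i\le k$ form a nonempty finite-dimensional affine space. These spaces decrease with $k$, so they are eventually constant. Their intersection is therefore nonempty. ∎

*Proof of Theorem 3.1.* We may assume that some initial pair is solvable.

*Step 1: the gains.* For rational $r\in[0,T)$, the minimal pairs of Problem (MF-SLQ)$^0$ on $[r,T]$ form a possibly empty subset of the separable space $L^2_{\mathbb F}(r,T;\mathbb R^{n+m})$. Choose a countable dense subset of each. List all the chosen pairs as $(X_i,u_i)$, extended by zero. Take $c_i>0$ with $\sum_ic_i\,\mathbb E\int_0^T(|X_i|^2+|u_i|^2)ds<\infty$, and put

$$
\begin{aligned}
\Gamma&=\sum_ic_i\,\mathbb E[X_i^\circ(X_i^\circ)^\top],&\Lambda&=\sum_ic_i\,\mathbb E[u_i^\circ(X_i^\circ)^\top],\\
\tilde\Gamma&=\sum_ic_i\,\mathbb EX_i\,(\mathbb EX_i)^\top,&\tilde\Lambda&=\sum_ic_i\,\mathbb Eu_i\,(\mathbb EX_i)^\top.
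\end{aligned}
$$

These series converge absolutely outside a Borel null set, on which we set them equal to zero. Define the Borel functions

$$\Theta^*=\Lambda\Gamma^\dagger,\qquad\tilde\Theta^*=\tilde\Lambda\tilde\Gamma^\dagger,\qquad\bar\Theta^*=\tilde\Theta^*-\Theta^*.$$

At a.e. time, (3.2) gives $u_i^\circ=LX_i^\circ$ for all $i$, and hence $\Lambda=L\Gamma$. Each $X_i^\circ$ is a.s. orthogonal to $\ker\Gamma$, so

$$\Theta^*X_i^\circ=L\Gamma\Gamma^\dagger X_i^\circ=u_i^\circ.$$

In the same way, $\tilde\Theta^*\mathbb EX_i=\mathbb Eu_i$. Thus every chosen pair satisfies

$$u=\Theta^*X^\circ+\tilde\Theta^*\mathbb EX.\tag{3.3}$$

A convergent sequence in $L^2_{\mathbb F}(r,T)$ has a subsequence converging in $L^2(\Omega)$ at a.e. time. So (3.3) extends to all homogeneous minimal pairs with rational initial time. For an arbitrary initial time $t$, restrict the pair to $[r,T]$ with rational $r\downarrow t$ and use Lemma 2.4(iii).

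*Step 2: the process $v^*$.* Choose minimal pairs $(X^k,u^k)$ of Problem (MF-SLQ) whose initial times $t_1\ge t_2\ge\cdots$ tend to the infimum of the times of all solvable pairs. Put $t_0=T$ and

$$v^*=u^k-\Theta^*X^k-\bar\Theta^*\mathbb EX^k\quad\text{on }[t_k,t_{k-1}),$$

with $v^*=0$ elsewhere.

Let $(X^*,u^*)$ be any minimal pair on $[t,T]$. By Lemma 2.4, $(X^*-X^k,u^*-u^k)$ is a homogeneous minimal pair on $[t\vee t_k,T]$, so it satisfies (3.3). This proves (3.1) on $[t,T]\cap[t_k,t_{k-1})$, and these sets cover $(t,T)$. The last assertion of the theorem now follows from Definition 2.3. ∎

## 4 Weak Closed-Loop Solvability

In this section the problem is convex at $0$, as it must be if it is open-loop solvable. For statements about one interval $[t,T]$, convexity at $t$ suffices, by the device following Theorem 2.5. The triple $(\Theta^*,\bar\Theta^*,v^*)$ is always that of Theorem 3.1.

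For $0<t<T$, define

$$\mathcal E(t)=\sup_{0<\delta<\varepsilon}\frac1\varepsilon\operatorname{tr}\big[P_\varepsilon(t)-P_\delta(t)+\Pi_\varepsilon(t)-\Pi_\delta(t)\big].\tag{4.1}$$

Put $\gamma_t=\operatorname{sgn}W(t)$, so that $\mathbb E\gamma_t=0$ and $\gamma_t^2=1$. Taking $\xi=\gamma_tx$ and $\xi=x$ in (2.2) shows that $P_\varepsilon(t)$ and $\Pi_\varepsilon(t)$ are nondecreasing in $\varepsilon$. Thus $\mathcal E(t)\in[0,\infty]$, and a bound on $\mathcal E$ says that these matrices converge at rate $O(\varepsilon)$.

We shall use that every state-control pair of the homogeneous problem on $[t,T]$ satisfies

$$\frac d{ds}\mathbb E[\gamma_tX]=A\,\mathbb E[\gamma_tX]+B\,\mathbb E[\gamma_tu],\qquad\frac d{ds}\mathbb EX=\tilde A\,\mathbb EX+\tilde B\,\mathbb Eu.\tag{4.2}$$

If also $u=\Theta X^\circ+\tilde\Theta\,\mathbb EX$, then

$$\mathbb E[\gamma_tu]=\Theta\,\mathbb E[\gamma_tX],\qquad\mathbb Eu=\tilde\Theta\,\mathbb EX.\tag{4.3}$$

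The first lemma identifies $\mathcal E$ as the energy needed for optimal control.

**Lemma 4.1.** *Let $0<t<T$. Problem (MF-SLQ)$^0$ is solvable at $t$ if and only if $\mathcal E(t)<\infty$. In that case*

$$\mathcal E(t)=\sum_{j=1}^n\big(\|u_j\|^2+\|\tilde u_j\|^2\big),\tag{4.4}$$

*where $u_j$ and $\tilde u_j$ are its minimal controls for $(t,\gamma_te_j)$ and $(t,e_j)$.*

*Proof.* Suppose that $\mathcal E(t)<\infty$. Using $u_\varepsilon$ as a competitor in the problem with parameter $\varepsilon/2$, and then (2.2), we get

$$\tfrac\varepsilon2\|u_\varepsilon\|^2\le V^0_\varepsilon(t,\xi)-V^0_{\varepsilon/2}(t,\xi)\le\varepsilon\,\mathcal E(t)\,\mathbb E|\xi|^2.$$

Theorem 2.5(ii) gives solvability.

Conversely, let $u^*$ be minimal for $(t,\xi)$. By (2.3), $V^0_\delta\downarrow V^0$ as $\delta\downarrow0$. Also, $(V^0_\varepsilon-V^0)/\varepsilon$ is at most $\|u^*\|^2$ and tends to $\|u^*\|^2$. Summing over the $2n$ initial states $\gamma_te_j$ and $e_j$ gives (4.4). ∎

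The next result is the local argument of [10, 8], with the length of the interval now controlled by $\mathcal E$.

**Proposition 4.2.** *For every $K>0$ there is $h>0$ with the following property. If Problem (MF-SLQ) is solvable at $t\in(0,T)$ and $\mathcal E(t)\le K$, then*

$$(\Theta_\varepsilon,\bar\Theta_\varepsilon,v_\varepsilon)\to(\Theta^*,\bar\Theta^*,v^*)\quad\text{in }L^2\text{ as }\varepsilon\to0\tag{4.5}$$

*on $[t,(t+h)\wedge T]$. If the problem is solvable at $0$, then $\tilde\Theta^*$ is square-integrable near $0$.*

*Proof.* Let $(X_j,u_j)$ be the homogeneous minimal pair for $(t,\gamma_te_j)$. Let $\Phi$ and $U$ be the matrices with columns $\mathbb E[\gamma_tX_j]$ and $\mathbb E[\gamma_tu_j]$. Form $\Phi_\varepsilon,U_\varepsilon$ in the same way from the perturbed optimal pairs.

By Theorem 2.5 and Lemma 2.1, $U_\varepsilon\to U$ in $L^2(t,T)$ and $\Phi_\varepsilon\to\Phi$ uniformly. By (3.3) and (4.3), $U=\Theta^*\Phi$ and $U_\varepsilon=\Theta_\varepsilon\Phi_\varepsilon$. Furthermore,

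$$\dot\Phi=A\Phi+BU,\qquad\Phi(t)=I,\qquad\int_t^T|U|^2ds\le K.$$

Gronwall's inequality yields

$$|\Phi(s)-I|\le e^{\int_0^T|A|dr}\Big[\int_t^s|A|dr+\Big(K\int_t^s|B|^2dr\Big)^{1/2}\Big].$$

Choose $h$, independently of $t$, so that the right side is at most $1/2$ whenever $s-t\le h$. On this interval $\Phi_\varepsilon^{-1}\to\Phi^{-1}$ uniformly. Hence $\Theta_\varepsilon=U_\varepsilon\Phi_\varepsilon^{-1}\to\Theta^*$ in $L^2$.

Repeat the argument with initial states $e_j$, ordinary expectations, and $\tilde A,\tilde B$. After decreasing $h$, this gives $\tilde\Theta_\varepsilon\to\tilde\Theta^*$. This part does not use $\gamma_t$, so it also applies at $t=0$, with $\sum_j\|\tilde u_j\|^2$ in place of $K$.

Finally, take the nonhomogeneous perturbed optimal pairs for $(t,0)$. They satisfy $u_\varepsilon\to u^*$ and $\sup_s\mathbb E|X_\varepsilon(s)-X^*(s)|^2\to0$. Since the gains are deterministic and converge in $L^2$, (3.1) gives

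$$v_\varepsilon=u_\varepsilon-\Theta_\varepsilon X_\varepsilon-\bar\Theta_\varepsilon\mathbb EX_\varepsilon\to v^*.\qquad∎$$

The converse applies to every optimal feedback, whether or not it comes from the perturbation.

**Proposition 4.3.** *Let $0<t<T'<T$. Suppose that some optimal feedback on $[t,T]$ has gains in $L^2(t',T')$ for every $t'\in(t,T')$. Then $\mathcal E$ is bounded on $[t,T']$.*

*Proof.* Take optimal outcomes of this feedback for the initial states $\gamma_te_j$ and $0$, and let $(Y_j,w_j)$ be the difference of the two pairs. It is a homogeneous optimal pair, and $w_j=\Theta Y_j^\circ+\tilde\Theta\,\mathbb EY_j$.

Let $\Psi$ have columns $\psi_j=\mathbb E[\gamma_tY_j]=\mathbb E[\gamma_tY_j^\circ]$. By (4.2) and (4.3), $\Psi$ is absolutely continuous on $[t,T]$, with $\Psi(t)=I$ and $\dot\Psi=(A+B\Theta)\Psi$. It is invertible near $t$ by continuity, and then on all of $[t,T']$ by Liouville's formula.

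Fix $r\in[t,T']$ and $0<\delta<\varepsilon$, and put $\Delta=P_\varepsilon(r)-P_\delta(r)\ge0$. Jensen's inequality, (2.2), Lemma 2.4(iii) and (2.3) give

$$\langle\Delta\psi_j(r),\psi_j(r)\rangle\le\mathbb E\langle\Delta Y_j^\circ(r),Y_j^\circ(r)\rangle\le V^0_\varepsilon(r,Y_j(r))-V^0_\delta(r,Y_j(r))\le\varepsilon\|w_j\|^2.$$

Hence

$$\operatorname{tr}\Delta\le\varepsilon\max_{[t,T']}|\Psi^{-1}|^2\sum_j\|w_j\|^2.$$

The initial states $e_j$ and ordinary expectations give a bound of the same form for $\Pi_\varepsilon(r)-\Pi_\delta(r)$. ∎

We can now characterize the existence of a weak closed-loop optimal strategy from one initial time.

**Theorem 4.4.** *Let (H1) and (H2) hold, let the problem be convex at $0$, and let $0<t<T$. The following are equivalent.*

*(i) A weak closed-loop optimal strategy exists on $(t,T)$.*

*(ii) The problem is open-loop solvable at $(t,0)$, and $\mathcal E$ is bounded on $[t,T']$ for every $T'\in(t,T)$.*

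*(iii) The problem is open-loop solvable at $t$, and (4.5) holds on $[t,T']$ for every $T'\in(t,T)$.*

*In this case $(\Theta^*,\bar\Theta^*,v^*)$ is such a strategy.*

*Proof.* Proposition 4.3 gives (i) ⇒ (ii).

Assume (ii). By Lemmas 2.4 and 4.1, the problem is solvable at every time in $[t,T)$. Apply Proposition 4.2, with $K$ a bound for $\mathcal E$ on $[t,T']$, at the finitely many times $t,t+h,t+2h,\dots$ in $[t,T']$. This gives (iii).

Assume (iii). The feedback $(\Theta^*,\bar\Theta^*,v^*)$ is optimal on $[t,T]$ by Theorem 3.1. It is square-integrable on each $[t,T']$, so its outcomes are unique. This gives (i). ∎

Define the set of *singular times* by

$$\mathscr T=\{\tau\in(0,T):\mathcal E\text{ is unbounded in every neighborhood of }\tau\}.$$

The following theorem replaces [8, Theorem 4.7].

**Theorem 4.5.** *Let (H1) and (H2) hold, and let Problem (MF-SLQ) be open-loop solvable.*

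*(i) The set $\mathscr T$ is relatively closed in $(0,T)$, and each of its points is isolated from the right. In particular, it is at most countable.*

*(ii) The convergence (4.5) holds on every compact interval in $(0,T)\setminus\mathscr T$.*

*(iii) The feedback $(\Theta^*,\bar\Theta^*,v^*)$ is optimal and well-posed on $[t,T]$ for every $t\in[0,T)$.*

*(iv) If $\tau\in\mathscr T$ and $0<t<\tau$, then no optimal feedback on $[t,T]$ has gains that are locally square-integrable on $(t,\tau]$.*

*Consequently, the problem is weakly closed-loop solvable if and only if $\mathscr T=\varnothing$.*

*Proof.* (i) Closedness follows from the definition. By Lemmas 2.4 and 4.1, $\mathcal E$ is finite everywhere. Propositions 4.2 and 4.3 then give, for each $t\in(0,T)$, a number $h_t>0$ such that

$$\text{(4.5) holds and $\mathcal E$ is bounded on }[t,t+h_t].\tag{4.6}$$

Thus $(t,t+h_t)\cap\mathscr T=\varnothing$. These open intervals are disjoint for distinct $t\in\mathscr T$, which proves countability.

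(ii) On such an interval $\mathcal E$ is locally bounded, hence bounded. Finitely many applications of Proposition 4.2 give the claim.

(iii) Optimality follows from Theorem 3.1. The difference of two outcomes and their states is a homogeneous state-control pair $(Y,w)$ with

$$Y(t)=0,\qquad w=\Theta^*Y^\circ+\tilde\Theta^*\mathbb EY.\tag{4.7}$$

We show that every such pair vanishes.

Let $t>0$, and let $r$ be the largest time such that $Y=0$ a.s. on $[t,r]$. If $r<T$, the gains are square-integrable on $[r,r+h_r]$ by (4.6). Then $Y$ vanishes there too, a contradiction.

The case $t=0$ needs another argument, since $\Theta^*$ need not be integrable near $0$. By Proposition 4.2, $\tilde\Theta^*$ is square-integrable on a right neighborhood of every point of $[0,T)$. The preceding argument, applied to $\frac d{ds}\mathbb EY=(\tilde A+\tilde B\tilde\Theta^*)\mathbb EY$, gives $\mathbb EY\equiv0$.

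For $0<r<T$, let $\mathcal G_r$ be generated by the null sets and the increments $W(s)-W(r)$, $s\ge r$. Conditioning on $\mathcal G_r$ integrates out the independent path $W|_{[0,r]}$. It maps $\mathcal U[r,T]$ into itself and commutes with Lebesgue and Itô integrals over subintervals of $[r,T]$. This is immediate for simple processes and extends by continuity.

The coefficients and gains are deterministic. Hence $(\mathbb E[Y\mid\mathcal G_r],\mathbb E[w\mid\mathcal G_r])$ is a homogeneous state-control pair on $[r,T]$, with initial state $\mathbb EY(r)=0$, and it satisfies the feedback relation in (4.7). By the case of positive initial time,

$$\mathbb E[Y(s)\mid\mathcal G_r]=0,\qquad s\in[r,T].$$

As $r\downarrow0$, the $\sigma$-fields $\mathcal G_r$ increase and together generate the whole path of $W$. Martingale convergence gives $Y(s)=0$.

(iv) Otherwise Proposition 4.3 would bound $\mathcal E$ on $[t,\tau]$. Together with (4.6) at $\tau$, this contradicts $\tau\in\mathscr T$.

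The last assertion follows from (ii)–(iv). ∎

**Remark 4.6.** Part (iii) is the mean-field counterpart of [10, Theorem 4.4]. The additional difficulty is the time $t=0$, at which there are no nonzero centered initial states. In Example 1.1, $\mathcal E=2/\kappa$ where $\kappa>0$, and $\mathcal E=0$ elsewhere. Its only singular time is $\max\operatorname{supp}B$.

## 5 Quasianalytic Coefficients

A *weight sequence* is a sequence $1=\mu_0\le\mu_1\le\cdots$ with $\mu_j^2\le\mu_{j-1}\mu_{j+1}$. A smooth function is of *Denjoy–Carleman class* $C\{\mu\}$ if, locally, $|f^{(j)}|\le K^{j+1}j!\,\mu_j$ for some $K$ and all $j$. The choice $\mu_j\equiv1$ gives the real analytic functions.

By the Denjoy–Carleman theorem [9, Theorem 2], the class is *quasianalytic*, meaning that a germ with zero Taylor series vanishes, if and only if

$$\sum_{j\ge0}\frac{\mu_j}{(j+1)\mu_{j+1}}=\infty.\tag{5.1}$$

If (5.1) fails, the class contains a nonzero function with compact support [5, Theorems 19.10 and 19.11].

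**Theorem 5.1.** *For a weight sequence $\mu$, the following are equivalent.*

*(i) Condition (5.1) holds.*

*(ii) Every open-loop solvable Problem (MF-SLQ) satisfying (H1) and (H2), with coefficients of class $C\{\mu\}$ on $(0,T)$, is weakly closed-loop solvable.*

*More precisely, under (5.1), an open-loop solvable problem has no singular time near which its coefficients are of class $C\{\mu\}$.*

No extra regularity is required of the nonhomogeneous terms. By (4.6), the limiting Riccati equation has a solution with a square-integrable gain to the right of each $\tau\in(0,T)$. We shall continue it to the left. The difficulty is that $R+D^\top PD$ depends on the unknown, and may be singular or change rank.

We first write (2.1) as a single equation. Put $\mathbf A=\operatorname{diag}(A,\tilde A)$, and define $\mathbf B,\mathbf Q,\mathbf S,\mathbf R$ likewise. Put

$$\mathbf C_1=\begin{pmatrix}C&0\\0&0\end{pmatrix},\qquad\mathbf C_2=\begin{pmatrix}0&\tilde C\\0&0\end{pmatrix},$$

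and form $\mathbf D_1,\mathbf D_2$ in the same way from $D,\tilde D$. For $Z\in\mathbb S^{2n}$, let

$$
\begin{aligned}
\mathcal Q(Z)&=\mathbf Q+Z\mathbf A+\mathbf A^\top Z+\textstyle\sum_i\mathbf C_i^\top Z\mathbf C_i,\\
\mathcal S(Z)&=\mathbf S+\mathbf B^\top Z+\textstyle\sum_i\mathbf D_i^\top Z\mathbf C_i,\\
\mathcal R(Z)&=\mathbf R+\textstyle\sum_i\mathbf D_i^\top Z\mathbf D_i.
\end{aligned}
$$

Consider the system

$$\dot Z+\mathcal Q(Z)+\mathcal S(Z)^\top F=0,\qquad\mathcal S(Z)+\mathcal R(Z)F=0.\tag{5.2}$$

The pair $Z_\varepsilon=\operatorname{diag}(P_\varepsilon,\Pi_\varepsilon)$, $F_\varepsilon=\operatorname{diag}(\Theta_\varepsilon,\tilde\Theta_\varepsilon)$ solves (5.2) with $\mathcal R+\varepsilon I$ in place of $\mathcal R$.

We shall use the following identity, which is checked by expansion. If $\mathcal R$ is symmetric, $\mathcal S+\mathcal RF=0$, and $\Xi=\mathcal S+\mathcal RF'$ for another matrix $F'$, then

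$$\mathcal S^\top F=-F'^\top\mathcal RF'+\Xi^\top F+F'^\top\Xi.\tag{5.3}$$

In particular, $\mathcal S^\top F$ is symmetric and does not depend on the choice of the solution $F$.

Assume (5.1). The shifted sequences $\mu^{(k)}_j=\mu_{j+k}/\mu_k$ are weight sequences, increase with $k$, and satisfy (5.1). Let $\mathcal O$ be the ring of germs at $0$ that belong to $C\{\mu^{(k)}\}$ for some $k$. It is closed under differentiation and integration. A germ with $f(0)\ne0$ is a unit [9, Proposition 1]. If $f(0)=0$, then $f(s)/s=\int_0^1f'(rs)dr$ belongs to $\mathcal O$.

By quasianalyticity, each nonzero germ in $\mathcal O$ is therefore $s^\nu$ times a unit; we call $\nu$ its *order*. The same is true in the ring $\mathbb R[[s]]$ of formal series. Over either ring, every square matrix has a Smith form

$$U_1\operatorname{diag}(s^{k_i})U_2,\qquad k_i\in\{0,1,\dots,\infty\},\quad s^\infty=0,\tag{5.4}$$

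with $U_1,U_2$ invertible over that ring.

Call $H(s,y)$ *rational over $\mathcal O$* if its entries are quotients of polynomials in $y$ with coefficients in $\mathcal O$, and the denominators do not vanish at $(0,0)$. The next lemma concerns an equation of Briot–Bouquet type. For nonsingular equations in Denjoy–Carleman classes, see Komatsu [1].

**Lemma 5.2.** *Let $H$ be rational over $\mathcal O$, and let $p\ge1$ be an integer. The system*

$$s\dot y+py=sH(s,y),\qquad y(0)=0,\tag{5.5}$$

*has a solution with entries in $\mathcal O$. Its Taylor series is the only formal solution.*

*Proof.* Replace $\mu$ by a shift whose class contains the finitely many coefficients of $H$. For $a>0$, put

$$\|f\|_a=\sum_{j\ge0}\frac{a^j}{j!\,\mu_j}\sup_{[-a,a]}|f^{(j)}|.$$

Since $\mu_i\mu_j\le\mu_{i+j}$, the smooth functions with finite norm form a Banach algebra. Each coefficient $f$ of $H$ satisfies $\|f-f(0)\|_a\to0$ as $a\to0$. Inverting the denominators by Neumann series, we obtain $c,K>0$, independent of small $a$, such that $y\mapsto H(\cdot,y)$ is bounded by $K$ and $K$-Lipschitz on $\{\|y\|_a\le c\}$.

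Put $(\mathcal Jf)(s)=s\int_0^1r^pf(rs)dr$. Then $s(\mathcal Jf)'+p\mathcal Jf=sf$, and

$$(\mathcal Jf)'(s)=f(s)-p\int_0^1r^pf(rs)dr.$$

So $\sup|(\mathcal Jf)^{(j+1)}|\le2\sup|f^{(j)}|$, which gives $\|\mathcal Jf\|_a\le3a\|f\|_a$. For small $a$, the map $y\mapsto\mathcal JH(\cdot,y)$ is a contraction of the ball. Its fixed point solves (5.5).

In a formal solution $\sum_{j\ge1}y_js^j$, the vector $(j+p)y_j$ is determined by $y_1,\dots,y_{j-1}$. This proves uniqueness. ∎

**Lemma 5.3.** *Suppose that the coefficients of (5.2) belong to $\mathcal O$. Let $(Z,F)$ solve (5.2) a.e. on $[0,h]$, with $Z$ symmetric and absolutely continuous and $F\in L^2(0,h)$. Then (5.2) has a smooth solution $(Z^c,F^c)$ on a two-sided neighborhood of $0$, with $Z^c$ symmetric and $Z^c(0)=Z(0)$.*

*Proof. Step 1: an expansion of $Z$.* For $\alpha=0,\frac12,1,\dots$, we construct matrices $Z_\alpha,F_\alpha$ over $\mathcal O$, with $Z_\alpha$ symmetric, such that as $s\downarrow0$,

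$$Z-Z_\alpha=O(s^\alpha),\qquad\mathcal S(Z_\alpha)+\mathcal R(Z_\alpha)F_\alpha=O(s^\alpha).\tag{5.6}$$

Start with the constant $Z_0=Z(0)$. Suppose that $Z_\alpha$ satisfies the first relation. Then

$$\mathcal S(Z_\alpha)+\mathcal R(Z_\alpha)F=O(s^\alpha)(1+|F|).$$

Write $\mathcal R(Z_\alpha)$ in the form (5.4), and let $f_i$ be the $i$th row of $U_1^{-1}\mathcal S(Z_\alpha)$. Since $F\in L^2$, the function $s^{-\min(k_i,\alpha)}f_i$ is square-integrable near $0+$.

If a germ $f$ has order $\nu$ and $s^{-\beta}f\in L^2$, then $\nu>\beta-\frac12$. When $2\beta$ is an integer, this implies $\nu\ge\beta$. Hence the entries of $f_i$ have order at least $\min(k_i,\alpha)$. Define the $i$th row of $U_2F_\alpha$ to be $-s^{-k_i}f_i$ if $k_i\le\alpha$, and zero otherwise. This gives the second relation in (5.6).

Now $\Xi=\mathcal S(Z)+\mathcal R(Z)F_\alpha=O(s^\alpha)$. By (5.2) and (5.3),

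$$\dot Z=-\mathcal Q(Z_\alpha)+F_\alpha^\top\mathcal R(Z_\alpha)F_\alpha+O(s^\alpha)(1+|F|).$$

Define

$$Z_{\alpha+1/2}(s)=Z(0)+\int_0^s\big[-\mathcal Q(Z_\alpha)+F_\alpha^\top\mathcal R(Z_\alpha)F_\alpha\big]dr.\tag{5.7}$$

Since $\int_0^s(1+|F|)dr=O(s^{1/2})$, we have $Z-Z_{\alpha+1/2}=O(s^{\alpha+1/2})$. This completes the induction.

*Step 2: a formal solution.* By (5.6), each Taylor coefficient of $Z_\alpha$ is eventually independent of $\alpha$. Let $\hat Z$ be the resulting formal series, so that $\hat Z(0)=Z(0)$. For every integer $j\ge1$,

$$\hat Z\equiv Z_j\pmod{s^j},\qquad\hat Z\equiv Z_{j+1/2}\pmod{s^{j+1}}.$$

Thus (5.6) and (5.7) give, modulo $s^j$,

$$\mathcal S(\hat Z)+\mathcal R(\hat Z)F_j\equiv0,\qquad\frac{d\hat Z}{ds}+\mathcal Q(\hat Z)-F_j^\top\mathcal R(\hat Z)F_j\equiv0.\tag{5.8}$$

Write $\mathcal R(\hat Z)$ in the form (5.4) over $\mathbb R[[s]]$. The first congruence, valid for all $j$, shows that the $i$th row of $U_1^{-1}\mathcal S(\hat Z)$ is divisible by $s^{k_i}$, and is zero if $k_i=\infty$. So $\mathcal S(\hat Z)+\mathcal R(\hat Z)\hat F=0$ for some matrix $\hat F$ over $\mathbb R[[s]]$. By (5.3) and (5.8), the pair $(\hat Z,\hat F)$ solves (5.2) formally.

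*Step 3: reduction to (5.5).* We use the classical device of splitting off a long Taylor polynomial; compare Malgrange [4].

Let $d$ be the rank of $\hat{\mathcal R}=\mathcal R(\hat Z)$ over the fraction field of $\mathbb R[[s]]$. Choose a nonzero $d\times d$ minor of least order, and let $\mathcal I$ be its set of columns. By Cramer's rule, $\hat{\mathcal R}=\hat{\mathcal R}_{\cdot\mathcal I}L$ with $L$ over $\mathbb R[[s]]$. By symmetry, $\hat{\mathcal R}_{\mathcal I\cdot}=\hat{\mathcal R}_{\mathcal{II}}L$ has rank $d$. Hence $\det\hat{\mathcal R}_{\mathcal{II}}\ne0$.

Replace $\hat F$ by the matrix whose rows in $\mathcal I$ form $L\hat F$ and whose other rows vanish. The pair still solves (5.2).

Let $p-1$ be the order of $\det\hat{\mathcal R}_{\mathcal{II}}$. Write $\hat Z=Z_*+s^p\hat y$, where $Z_*$ is the truncation of $\hat Z$ at degree $p$. Then $\hat y(0)=0$. For $y\in\mathbb S^{2n}$, put

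$$Z[y]=Z_*+s^py,\qquad\theta(s,y)=-\mathcal R_{\mathcal{II}}(Z[y])^{-1}\mathcal S_{\mathcal I}(Z[y]),$$

where $\mathcal S_{\mathcal I}$ consists of the rows in $\mathcal I$. If $d=0$, take $p=1$ and omit all terms containing $\theta$.

We claim that $\theta$ is rational over $\mathcal O$. Both $\det\mathcal R_{\mathcal{II}}$ and $\operatorname{adj}(\mathcal R_{\mathcal{II}})\mathcal S_{\mathcal I}$, evaluated at $Z[y]$, are polynomials in $y$ over $\mathcal O$. Modulo $s^p$, they equal $\det\hat{\mathcal R}_{\mathcal{II}}$ and $-(\det\hat{\mathcal R}_{\mathcal{II}})\hat F_{\mathcal I}$, respectively. We may therefore cancel $s^{p-1}$ from both, and the resulting denominator does not vanish at $(0,0)$. This proves the claim. Also $\theta(s,\hat y)=\hat F_{\mathcal I}$, because $\hat{\mathcal R}_{\mathcal{II}}$ is nonsingular.

Consider the symmetric matrix

$$\phi(s,y)=\mathcal Q(Z[y])+\mathcal S_{\mathcal I}(Z[y])^\top\theta(s,y).$$

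Apply (5.3) with $F=\theta(s,y)$ and $F'=\theta(s,0)$. Here $\Xi=\mathcal S_{\mathcal I}(Z[y])+\mathcal R_{\mathcal{II}}(Z[y])\theta(s,0)$ is $s^p$ times a linear function of $y$ over $\mathcal O$. It follows that

$$\phi(s,y)=\phi(s,0)+s^pH_1(s,y),$$

with $H_1$ rational over $\mathcal O$. The equation $\frac d{ds}Z[y]+\phi(s,y)=0$ now reads

$$\dot Z_*+\phi(s,0)+s^{p-1}(s\dot y+py)+s^pH_1(s,y)=0.$$

It has the formal solution $\hat y$ with $\hat y(0)=0$. So $\dot Z_*+\phi(s,0)=s^pH_0(s)$ for a matrix $H_0$ over $\mathcal O$, and the equation becomes (5.5) with $H=-H_0-H_1$.

Lemma 5.2 gives a solution $y$ over $\mathcal O$ with Taylor series $\hat y$. Put $Z^c=Z[y]$ and $F^c_{\mathcal I}=\theta(s,y)$, and let the other rows of $F^c$ vanish. These germs have Taylor series $\hat Z$ and $\hat F$. Both left sides in (5.2) are therefore germs over $\mathcal O$ with zero Taylor series. By quasianalyticity, they vanish. ∎

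*Proof of Theorem 5.1.* If (5.1) fails, an affine change of variable gives a nonzero $B\in C\{\mu\}$ with compact support in $(0,T)$. Example 1.1 then shows that (ii) fails.

Now assume (5.1). Let the problem be open-loop solvable, with coefficients of class $C\{\mu\}$ near $\tau\in(0,T)$. By Theorem 4.5 and (4.6), it suffices to bound $\mathcal E$ on a left neighborhood of $\tau$.

By (4.6), on $[\tau,\tau+h_\tau]$ the matrices $Z_\varepsilon$ converge uniformly and the gains $F_\varepsilon$ converge in $L^2$. Passing to the limit in the integrated equation and in the algebraic equation, we see that the limit $(Z,F)$ solves (5.2). Lemma 5.3, with $\tau$ as the origin, gives a smooth solution $(Z^c,F^c)$ on some $[\tau-h,\tau]$ with $Z^c(\tau)=Z(\tau)$. Put $\Delta_\varepsilon=Z_\varepsilon-Z^c$. Then

$$0\le\Delta_\varepsilon(\tau)\le\varepsilon\,\mathcal E(\tau)I.$$

Define

$$\mathcal H(Z,F)=\mathcal Q(Z)+\mathcal S(Z)^\top F+F^\top\mathcal S(Z)+F^\top\mathcal R(Z)F.$$

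This is affine in $Z$, with linear part

$$\mathcal L_FZ=Z(\mathbf A+\mathbf BF)+(\mathbf A+\mathbf BF)^\top Z+\sum_i(\mathbf C_i+\mathbf D_iF)^\top Z(\mathbf C_i+\mathbf D_iF).$$

We use the standard comparison principle: if $F\in L^2$, $-\dot\Delta\ge\mathcal L_F\Delta$ and $\Delta(\tau)\ge0$, then $\Delta\ge0$ on $[\tau-h,\tau]$. Indeed, by Itô's formula, $\mathbb E\langle\Delta x,x\rangle$ is nonincreasing along the solutions of

$$dx=(\mathbf A+\mathbf BF)x\,ds+\sum_i(\mathbf C_i+\mathbf D_iF)x\,dW_i,$$

where $W_1,W_2$ are independent Brownian motions.

We have $-\dot Z^c=\mathcal H(Z^c,F^c)$. Since $\mathcal R(Z_\varepsilon)+\varepsilon I>0$, completing the square gives

$$-\dot Z_\varepsilon=\mathcal H(Z_\varepsilon,F_\varepsilon)+\varepsilon F_\varepsilon^\top F_\varepsilon\le\mathcal H(Z_\varepsilon,F^c)+\varepsilon(F^c)^\top F^c.$$

Thus $-\dot\Delta_\varepsilon\le\mathcal L_{F^c}\Delta_\varepsilon+\varepsilon(F^c)^\top F^c$. Comparison yields $\Delta_\varepsilon\le\varepsilon N$, where $N$ solves the linear equation

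$$-\dot N=\mathcal L_{F^c}N+(F^c)^\top F^c,\qquad N(\tau)=\mathcal E(\tau)I.$$

This upper bound implies

$$\mathcal R(Z^c)\ge\mathcal R(Z_\varepsilon)-\varepsilon\sum_i\mathbf D_i^\top N\mathbf D_i\ge-\varepsilon\Big(I+\sum_i\mathbf D_i^\top N\mathbf D_i\Big).$$

Letting $\varepsilon\to0$ gives $\mathcal R(Z^c)\ge0$. Completing the square again, we get $\mathcal H(Z^c,F^c)\le\mathcal H(Z^c,F_\varepsilon)$. Hence $-\dot\Delta_\varepsilon\ge\mathcal L_{F_\varepsilon}\Delta_\varepsilon$, and comparison gives $\Delta_\varepsilon\ge0$.

For $0<\delta<\varepsilon$, we conclude that $Z_\varepsilon-Z_\delta=\Delta_\varepsilon-\Delta_\delta\le\varepsilon N$. So $\mathcal E\le\operatorname{tr}N$ on $[\tau-h,\tau]$, and $\tau\notin\mathscr T$. ∎

**Remark 5.4.** For an open-loop solvable problem with piecewise analytic coefficients, singular times can occur only at the break points. On the other hand, the equivalence fails in every Gevrey class $\mu_j=(j!)^a$ with $a>0$.

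## 6 Two Examples

Both examples are scalar and have nonnegative costs. The first shows that Theorem 4.5(i) describes the possible sets of singular times exactly, even for smooth coefficients.

**Example 6.1.** Let $\mathscr C$ be any relatively closed subset of $(0,T)$ whose points are isolated from the right. For $0<s<T$, put

$$\tau(s)=\min\{\tau\in\mathscr C\cup\{T\}:\tau>s\}.$$

Choose $\alpha\in C^\infty[0,T]$ that vanishes exactly on the closed set $\mathscr C_0=\mathscr C\cup\{0,T\}$, with all derivatives zero there. Put $\beta(s)=\alpha(s)/(\tau(s)-s)$ outside $\mathscr C_0$, and $\beta=0$ on $\mathscr C_0$.

Outside $\mathscr C_0$, the function $\tau$ is locally constant and $\tau(s)-s\ge\operatorname{dist}(s,\mathscr C_0)$. So every derivative of $\beta$ is $O(\operatorname{dist}(s,\mathscr C_0)^k)$ for all $k$, and $\beta$ is smooth. Consider

$$dX=u\,ds,\qquad J(t,\xi;u)=\mathbb E\int_t^T|\alpha u^\circ+\beta X^\circ|^2ds.$$

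This has the form (1.2), with $R=-\bar R=\alpha^2$, $S=-\bar S=\alpha\beta$ and $Q=-\bar Q=\beta^2$.

At $t=0$ the initial state is deterministic, and $u=0$ has cost zero. At $t>0$, the control

$$u(s)=-\frac{\xi^\circ}{\tau(t)-t}\,\mathbf 1_{[t,\tau(t))}(s)$$

has cost zero. Hence the problem is open-loop solvable.

Any control of cost zero satisfies $u^\circ=-X^\circ/(\tau(t)-s)$ on $(t,\tau(t))$. Its centered part therefore agrees there with the displayed control, which is consequently minimal. By (4.4),

$$\mathcal E(t)=\frac1{\tau(t)-t}.$$

This function is locally bounded outside $\mathscr C$. If $t<\tau\in\mathscr C$, then $\mathcal E(t)\ge1/(\tau-t)$. Thus $\mathscr T=\mathscr C$. In particular, there may be infinitely many singular times, and they may accumulate at $0$.

The second example has polynomial coefficients and fails to be solvable at just one time. It shows that Theorem 3.1 cannot assert well-posedness. It also shows that, in Theorems 4.5(iii) and 5.1, solvability at the initial time alone is not enough.

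**Example 6.2.** Let $T=2$, and consider

$$dX=u\,ds+(s-1)\,\mathbb EX\,dW,\qquad J(t,\xi;u)=\mathbb E\int_t^2\big\{|(s-1)u^\circ-X^\circ|^2+|\mathbb Eu|^2\big\}ds.$$

For $t\ne1$, the pair

$$u(s)=\frac{\xi^\circ}{t-1}+[W(s)-W(t)]\,\mathbb E\xi,\qquad X(s)=\mathbb E\xi+(s-1)u(s)$$

solves the state equation and has cost zero. By Theorem 3.1, one feedback is optimal on $[t,2]$ for all $t\ne1$.

Fix $t<1$, and let $(\Theta,\bar\Theta,v)$ be any optimal feedback on $[t,2]$. Take optimal outcomes for $\xi=1$ and $\xi=0$, and let $(Y,w)$ be the difference of the two pairs. Both outcomes have cost zero, so

$$\mathbb Ew=0,\qquad\mathbb EY\equiv1,\qquad(s-1)w=Y^\circ,\qquad w=\Theta Y^\circ.$$

On $(1,2)$ we have $d[Y^\circ/(s-1)]=dW$, so $Y^\circ(s)$ has positive variance. Therefore

$$\Theta(s)=\frac1{s-1}\qquad\text{for a.e. }s\in(1,2).$$

This gain is not locally square-integrable on $(t,2)$. Moreover, if $u$ is an outcome with state $X$, then $u+W(1)\mathbf 1_{(1,2]}$ is another outcome, with state $X+(s-1)^+W(1)$. So no optimal feedback on $[t,2]$ is well-posed. By Theorem 4.5(iii), the problem is not solvable at time $1$.
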